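# The Price of the Causal Mask: Linear Attention and Rational Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract:** A spectral filter is an estimator that applies a fixed function $f$ to the eigenvalues of the data covariance. Ridge regression, early stopping, and principal component projection are all of this kind. Bidirectional linear attention can evaluate filters of very high degree in context by transforming all the examples together at each layer. A causal mask forbids this, and it has not been known which filters become expensive as a result. We answer this question for every Lipschitz filter. In high dimension, the size of the smallest causal network computing $f$ is the smallest degree of a rational function approximating $f$, up to logarithmic factors and a constant factor in the accuracy. The upper bound uses ungated heads and no positional encoding. The lower bound allows arbitrary weights, unlimited width and precision, forget gates, and the delta rule. It follows that principal component projection, and every monotone filter at fixed accuracy, needs only polylogarithmic size. In contrast, there is a filter that $L+1$ bidirectional heads compute exactly and that requires causal size $\Theta(3^L)$.

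## 1 Introduction

Most sequence models that learn from their context are causal: each token sees only the tokens before it. How much this restriction costs is a recurring question. It is especially relevant for linear attention and its gated and delta-rule variants [7, 16, 23], whose efficiency depends on the mask.

The question is usually studied on linear regression [12], where several facts are known: (1) one layer of linear attention can perform a step of gradient descent [26] or of Chebyshev iteration, so that about $\sqrt\kappa$ layers suffice at condition number $\kappa$ [13]; (2) with bidirectional attention about $\log\kappa$ layers suffice [11, 25], and this is optimal [13]; (3) a transformer of quadratic width can perform a Sherman–Morrison update [2]; and (4) ridge regression can be built into a causal model as a special layer, which runs either recursive least squares [27] or conjugate gradient [28].

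The speedup in (2) comes from rewriting every example with a matrix that depends on all the examples, which is exactly what the mask prevents. Ding et al. [9] proved that the mask makes one particular choice of weights converge to a suboptimal predictor, and they argued that the gap is architectural. Separations valid for all weights are known for recall and composition tasks [3, 4]. These count the bits that a network can store or communicate. Here memory is not the obstacle, since the whole covariance matrix fits in the state of one head. Our goal is to determine, for arbitrary weights and for the whole family of spectral estimators [17], what causal linear attention can compute at a given size.

The answer is given by rational approximation, and the proof draws on several earlier ideas. Evaluating a filter through shifted inverses is classical, and has been applied to principal component projection in [15]. Combining iteration, compression, and continuation is a standard way to invert structured matrices [20]. Hankel operators were connected to rank-one perturbations by Peller [21], and to Chebyshev coefficients by Trefethen and Gutknecht [24]. Antipodal arguments are a familiar source of lower bounds in approximation theory [8]. We first fix the notations and state the main theorem, then collect a few observations, and finally prove the two bounds.

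## 2 Setting, Notations, and Spectral Filters

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm of a matrix or the supremum norm of a function on $[0,1]$. Singular values are denoted by $\sigma_1\ge\sigma_2\ge\cdots$, and are zero beyond the size of the matrix. The symbol $\log$ is the base-two logarithm. Constants in $O(\cdot)$ are absolute, and arithmetic is exact.

### 2.1 Causal Networks

A network acts on tokens $z_1,\dots,z_T$. Each layer evaluates some *units* in parallel, and replaces $z_t$ by an affine function of $z_t$ and of their outputs. There are two kinds of units.

- A *head* outputs $M_tq_t$, where $M_0=0$ and
$$M_t=\alpha_tM_{t-1}+u_tk_t^{\top},\qquad u_t=v_t+\beta_tM_{t-1}k_t. \tag{1}$$
- A *multiplier* outputs $\varphi_tv_t$.

The vectors $q_t,k_t,v_t$ are affine functions of $z_t$, of any dimension. The scalars $\alpha_t,\beta_t,\varphi_t$ are arbitrary continuous functions of $z_t$. All these functions may depend on the position $t$.

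The *size* $m\ge1$ is the total number of units, the *depth* is the number of layers, and the *width* is the largest dimension of a token. Equation 1 covers linear attention, scalar forget gates, and the delta rule. A stabilized normalization layer is one multiplier, and so is a neuron of a feedforward block.

A network is *plain* if $\alpha_t=1$, $\beta_t=0$, $\varphi_t=k_t\cdot q_t$, and all the affine maps are linear and independent of $t$. A plain head therefore outputs $\sum_{s\le t}(k_s\cdot q_t)v_s$, and a plain multiplier outputs only the term $s=t$ of such a sum. In a plain *bidirectional* head the sum runs over all $s\le T$.

### 2.2 Spectral Filters

The input at position $t$ is $z_t=(x_t,r_t)$, made of an example $x_t\in\mathbb R^d$ and a query $r_t\in\mathbb R^d$. Let
$$S_t=\sum_{s\le t}x_sx_s^{\top},\qquad S_0=0.$$
The input is *admissible* if $S_T\preceq I$ and every $|r_t|\le1$. A network *computes $f$ within $\varepsilon$* if, on admissible inputs of every length, its outputs $o_t$ satisfy
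$$|o_t-f(S_t)r_t|\le\varepsilon\quad\text{for all }t. \tag{2}$$

If the examples carry labels $y_s$, one more head gives the prediction $\sum_{s\le t}y_s\,x_s\cdot o_t$. The filter $f(s)=\lambda/(\lambda+s)$ yields ridge regression, up to the factor $\lambda$. A step function yields the projection of the query onto the principal components above a threshold.

### 2.3 The Rational Degree

A rational function has degree at most $n$ if its numerator and denominator do. We let $\deg(f,\varepsilon)$ be the least degree of a real rational function $R$, with no pole on $[0,1]$, such that $\|f-R\|\le\varepsilon$.

Throughout, $f:[0,1]\to[-1,1]$ is $\Lambda$-Lipschitz with $\Lambda\ge1$, the accuracy satisfies $0<\varepsilon\le1/2$, and $\ell=\log(\Lambda d/\varepsilon)$.

**Theorem 1:**

(a) Let $n=\deg(f,\varepsilon)$. A plain causal network of size $O((n+1)\ell^2)$, depth $O(\ell^2)$, and width $O((n+1)d)$ computes $f$ within $4\varepsilon$.

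(b) Let $d\ge\lceil\Lambda/\varepsilon\rceil^2$. If a causal network of size $m$ computes $f$ within $\varepsilon$, then
$$\deg(f,9\varepsilon)=O\big(m\log^3(\Lambda/\varepsilon)\big).$$
This holds even if Equation 2 is required only at the last position, for inputs of length $T=d+2$ with $x_T=0$.

## 3 Basic Operations and Their Computational Complexity

A *register* is a block of $d$ real or complex coordinates in every token. Dot products and transposes are taken without conjugation. A unit acting on complex registers costs at most four real units, and we ignore this factor.

We say that a sequence of matrices $P_0,P_1,\dots$ is *stored* if
$$P_t=cI+\sum_{s\le t}a_sb_s^{\top}$$
for a constant $c$ and two registers $a,b$. For example, $\zeta I-S_t$ is stored for every $\zeta\in\mathbb C$. A plain network has the following operations.

- Linear combinations of registers are free.
- For any register $u$, the product $P_tu_t$ costs one head.
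- The product $P_{t-1}u_t=P_tu_t-(b_t\cdot u_t)a_t$ costs one head and one multiplier.

In particular, Horner's rule evaluates a polynomial filter of degree $N$ with $N$ heads. Gradient descent and Chebyshev iteration are polynomial methods of this kind. They never store anything new, so their cost is the polynomial degree of $f$.

## 4 Observations

The following facts explain the form of Theorem 1.

**Fact 1:** One example changes a resolvent by rank one. If $G_t=(\zeta I-S_t)^{-1}$, then $G_t^{\top}=G_t$, and the resolvent identity gives $G_t-G_{t-1}=G_tx_tx_t^{\top}G_{t-1}$. Hence
$$G_t=\zeta^{-1}I+\sum_{s\le t}(G_sx_s)(G_{s-1}x_s)^{\top}. \tag{3}$$
This is the identity behind recursive least squares. It shows that a resolvent can be stored, provided lower layers supply its two registers.

**Fact 2:** One example changes a rational filter of degree $n$ by rank at most $n$. Indeed, let $R=U/V$ and write $U(a)V(b)-V(a)U(b)=(a-b)\sum_{i,j<n}B_{ij}a^ib^j$. For $S'=S+xx^{\top}$ this gives
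$$V(S')\,[R(S')-R(S)]\,V(S)=\sum_{i,j<n}B_{ij}\,S'^{\,i}xx^{\top}S^j.$$
The range of the right-hand side lies in the span of the $n$ vectors $S'^{\,i}x$.

**Fact 3:** A bidirectional head can triple the degree. Replacing every $x_t$ by $(4S_T-3I)x_t$ turns $S_T$ into $S_T(4S_T-3I)^2$. An eigenvalue $\cos^2\theta$ thus becomes $\cos^23\theta$.

**Fact 4:** A lower bound on $d$ is necessary in Theorem 1(b), because size $2d$ always suffices with arbitrary multipliers. One can use $d$ heads with constant queries to read the columns of $S_t$, and $d$ multipliers to return the coordinates of $f(S_t)r_t$.

## 5 Mathematical Analysis

### 5.1 General Considerations

For the upper bound we treat one pole and then many poles. For the lower bound we first show that a small network can respond to its last example only with low rank. We apply this to polynomial filters and then to general ones.

Let $C_j$ be the Chebyshev polynomial of degree $j$. We often use the change of variables
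$$s=\frac{1+\cos\theta}{2}=\frac{2+z+z^{-1}}4,\qquad z=e^{i\theta},$$
under which $C_j(2s-1)=(z^j+z^{-j})/2$. Three classical results will be needed.

**Jackson's theorem** [5]. There is a real polynomial $Q$ of degree at most $\lceil\Lambda/\varepsilon\rceil$ with $\|f-Q\|\le\varepsilon$.

**Converse of interlacing** [14, Section 4.3]. If $\mu_1\le\nu_1\le\mu_2\le\dots\le\mu_N\le\nu_N$, there is a real vector $x$ such that $\operatorname{diag}(\mu)+xx^{\top}$ has eigenvalues $\nu_1,\dots,\nu_N$.

**Adamjan–Arov–Krein (AAK) theorem**, combined with the theorems of Kronecker and Nehari [1; 22, Chapters 1 and 4]. Let $\Phi(z)=\sum_{j=1}^Nc_jz^j$ and $\Gamma=(c_{a+b-1})_{a,b=1}^N$, with $c_j=0$ for $j>N$. For every $n$ there is a rational function $\psi$ of degree at most $n$, with $\psi(0)=0$ and no pole in $|z|\le1$, such that
$$\Phi(z)-\psi(z)=\sum_{j\ge1}\hat e(j)z^j\qquad(|z|<1).$$
Here the $\hat e(j)$ are the Fourier coefficients of a function $e$ on the unit circle with $|e|\le\sigma_{n+1}(\Gamma)$.

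We also need a way to move poles away from $[0,1]$. Fix
$$h=\Big(\frac{\varepsilon}{2\Lambda}\Big)^2,\qquad\rho=1-h.$$
For a continuous $g$ on $[0,1]$, let $g_\rho$ be its convolution, in the variable $\theta$, with the Poisson kernel of radius $\rho$. This multiplies the $j$-th Chebyshev coefficient by $\rho^j$.

**Lemma 1:** $\|g_\rho\|\le\|g\|$, and $\|f-f_\rho\|\le\varepsilon$.

**Proof:** The kernel is a probability density on $[-\pi,\pi]$, which gives the first claim. Under this density $E(1-\cos\theta)=h$. Since $1-\cos\theta\ge2\theta^2/\pi^2$, we have $E|\theta|\le\pi\sqrt{h/2}$. As $f$ is $(\Lambda/2)$-Lipschitz in $\theta$, the second claim follows. ∎

The last tool is a variant of Newman's construction [19]. Call $[\mu,\nu]\subset[0,1]$ a *swing* of $g$ if $|g(\nu)-g(\mu)|=4\varepsilon$.

**Lemma 2:** Let $0<\gamma,\delta\le1/2$.

(i) There is a rational function $\chi:\mathbb R\to[0,1]$ of degree $n=O(\log(1/\gamma)\log(1/\delta))$ that is $(4n/\gamma)$-Lipschitz and is within $\delta$ of $\mathbf 1[u\ge0]$ for $\gamma\le|u|\le1$.

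(ii) Let $g:[0,1]\to\mathbb R$ be continuous and vary by at most $\varepsilon$ on every interval of length $\gamma$. If $g$ has at most $J$ non-overlapping swings, then
$$\deg(g,9\varepsilon)=O\big(J\log(1/\gamma)\log(J+2)\big).$$

**Proof:** (i) With $k=\lceil\log_9(1/\delta)\rceil$, let
$$Y(u)=\prod_{j=0}^{\lceil\log(1/\gamma)\rceil}(2^{-j}+u)^{2k},\qquad\chi(u)=\frac{Y(u)}{Y(u)+Y(-u)}.$$
Then $0\le\chi\le1$ and $\chi(-u)=1-\chi(u)$. For $u\ge0$, the ratio $Y(-u)/Y(u)$ is a product of $n=\deg Y$ factors $(2^{-j}-u)/(2^{-j}+u)$. Each factor has modulus at most $1$ and derivative at most $4/\gamma$ in modulus. This gives the Lipschitz bound. If $\gamma\le u\le1$, the factors with $j=\lceil\log(1/u)\rceil$ have modulus at most $1/3$, so the ratio is at most $9^{-k}\le\delta$.

(ii) Let $s_0=0$, and let $s_i$ be the first point such that $[s_{i-1},s_i]$ is a swing. The process stops after at most $J$ steps. The staircase
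$$g(0)+\sum_{i\ge1}\big(g(s_i)-g(s_{i-1})\big)\mathbf 1[s\ge s_i]$$
is within $4\varepsilon$ of $g$. Replace each indicator by $\chi(s-s_i)$, with $\delta=1/(4J+4)$. Consecutive points $s_i$ are more than $3\gamma$ apart, so any $s$ is within $\gamma$ of at most one of them. The replacement therefore costs at most $4\varepsilon+4\varepsilon J\delta\le5\varepsilon$. ∎

### 5.2 The Simplest Filter: One Pole

**Derivation of the Network:** Equation 3 is circular, since its registers are defined by the resolvent that they store. We break the circle by moving the pole in from far away, using each stored resolvent to compute the registers of the next one.

Let $\zeta$ be at distance $b_*\ge\gamma$ from $[0,1]$, where $0<\gamma\le1/2$. Write $\zeta=s_*+b_*\omega$, where $s_*$ is the nearest point of $[0,1]$ and $|\omega|=1$. By convexity, $s_*+b\omega$ is at distance exactly $b$ from $[0,1]$ for every $b>0$. Define
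$$A_t(b)=(s_*+b\omega)I-S_t,\qquad G_t(b)=A_t(b)^{-1}.$$
Then $\|A_t(b)\|\le1+b$ and $\|G_t(b)\|\le1/b$. We say that a stored sequence $P$ has *residual $\tau$ at $b$* if $\|I-P_tA_t(b)\|\le\tau$ for every admissible input and every $t\ge0$. Let $K=6d/\gamma^2$.

**Lemma 3:** Suppose that $P$ has residual $\tau\le1$ at $b\ge\gamma$. For every $j\ge1$, a plain network with $O(j)$ units and $O(1)$ registers stores a sequence $P'$ with residual $K\tau^j$ at $b$.

**Proof:** We drop $b$ from the notation. Let $E_t=I-P_tA_t$ and
$$X_t=\sum_{i<j}E_t^iP_t=(I-E_t^j)G_t.$$
Starting from $u_t=0$, the iteration $u_t\leftarrow u_t+P_t(x_t-A_tu_t)$ produces $X_tx_t$ in $j$ steps. The same iteration with $P_{t-1}$ and $A_{t-1}$ produces $X_{t-1}x_t$. By Section 3 each step costs $O(1)$ units. The two results store
$$P'_t=G_0+\sum_{s\le t}(X_sx_s)(X_{s-1}x_s)^{\top}.$$
Each factor differs from the corresponding factor of Equation 3 by at most $\tau^j|x_s|/b$. Moreover $\sum_s|x_s|^2=\operatorname{Tr}S_T\le d$. Hence $\|P'_t-G_t\|\le3d\tau^j/b^2$, and
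$$\|I-P'_tA_t\|\le3d\,\tau^j\,\frac{1+b}{b^2}\le K\tau^j.\qquad∎$$

**Theorem 2:** For $0<\delta\le1/4$, a plain network of width $O(d)$ and size
$$O\big(\log(1/\gamma)\log(d/\gamma)+\log\log(1/\delta)\big)$$
stores a sequence $P$ with $\|P_t-(\zeta I-S_t)^{-1}\|\le\delta$ for all admissible inputs and all $t$.

**Proof:** Start at $b=\max(2,b_*)$ with the constant sequence $P_t=I/(b\omega)$. Its residual is at most $\|S_t-s_*I\|/b\le1/2$.

Suppose that $P$ has residual $3/4$ at the current $b$. Lemma 3 with $j=\lceil\log_{4/3}(2K^2)\rceil$ lowers the residual to $1/(2K)\le1/8$. The new sequence then satisfies $\|P_t\|\le9/(8b)$. At $b'=\max(b/2,b_*)$ its residual is therefore at most
$$\frac18+\frac9{8b}(b-b')\le\frac{11}{16}<\frac34,$$
and the step can be repeated. After $O(\log(1/\gamma))$ steps, each of size $O(\log K)$, we have residual $\tau\le1/(2K)$ at $b_*$.

Now apply Lemma 3 repeatedly with $j=2$. Each application squares the bound on $K\tau$, so $K\tau\le2^{-2^i}$ after $i$ applications. Finally $\|P_t-G_t(b_*)\|\le\tau/\gamma\le K\tau$. Registers from earlier steps are overwritten, so the width remains $O(d)$. ∎

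### 5.3 Adding Width: Many Poles

A good rational approximation may have repeated poles, or poles extremely close to $[0,1]$. The next lemma removes both defects without raising the degree. Its proof is given in the Appendix.

**Lemma 4:** If $n=\deg(f,\varepsilon)\ge1$, there is a function
$$\widetilde R(s)=w_0+\sum_{i=1}^n\frac{w_i}{\zeta_i-s}$$
with complex parameters such that $\|f-\widetilde R\|\le3\varepsilon$. Every $\zeta_i$ is at distance at least $h^2/16$ from $[0,1]$, and $|w_1|,\dots,|w_n|\le W$, where $W\ge2$ and $\log W=O(n\ell)$.

**Proof of Theorem 1(a):** If $n=0$, output a constant multiple of $r_t$. Otherwise, run the networks of Theorem 2 for $\zeta_1,\dots,\zeta_n$ side by side, with $\gamma=h^2/16$ and $\delta=\varepsilon/(nW)$. Call the stored sequences $P^{(i)}$, and output
$$o_t=\operatorname{Re}\Big(w_0r_t+\sum_{i=1}^nw_iP^{(i)}_tr_t\Big).$$
The error is at most $3\varepsilon+nW\delta=4\varepsilon$. Jackson's theorem gives $n\le\lceil\Lambda/\varepsilon\rceil$, so $\log\log(1/\delta)=O(\ell)$. Each of the $n$ networks thus has size and depth $O(\ell^2)$. ∎

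**Corollary 1:** Plain causal networks of depth $O(\ell^2)$ compute the following filters within $\varepsilon$:

1. the ridge filter $\lambda/(\lambda+s)$, with size $O(\ell^2)$;
2. the early-stopping filter $e^{-s/\lambda}$, with size $O(\ell^3)$;
3. principal component projection, when no eigenvalue is within $\gamma$ of the threshold, with size $O(\ell^4)$;
4. every monotone filter, with size $O(\ell^4/\varepsilon)$.

Here $0<\lambda,\gamma\le1/2$, and $\ell$ is evaluated at $\Lambda=1/\lambda$ in the first two cases and at $\Lambda=1/\gamma$ in the third.

**Proof:** Apply Theorem 1(a) after dividing $\varepsilon$ by a constant. The first filter has degree one. For the second, $e^{-u}$ can be approximated within $\varepsilon$ on $[0,\infty)$ with degree $O(\log(1/\varepsilon))$ [6]. For the third, take $f$ to be a translate of $\chi$ from Lemma 2(i). For the fourth, use Lemma 2(ii) with $\gamma=\varepsilon/\Lambda$ and $J\le1/(2\varepsilon)$. ∎

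### 5.4 The Response to the Last Example

**Derivation of the Bound:** Fix the first $T-2$ inputs. By causality this fixes the matrix $M_{T-2}$ of every head. For $a\in\{q_{T-1},k_T,q_T\}$, Equation 1 gives
$$\begin{aligned}
M_{T-1}a&=\alpha_{T-1}M_{T-2}a+(k_{T-1}\cdot a)\,u_{T-1},\\
M_Tq_T&=\alpha_TM_{T-1}q_T+(k_T\cdot q_T)\,u_T.
\end{aligned} \tag{4}$$

For each head, record the four dot products in Equation 4 together with $\alpha_{T-1},\alpha_T,\beta_{T-1},\beta_T$. For each multiplier, record $\varphi_{T-1}$ and $\varphi_T$. After padding with zeros, the record is a vector $\Theta\in\mathbb R^{8m}$ that depends continuously on the last two inputs.

Once these scalars are frozen, every unit is affine in the last two tokens. By induction over the layers,
$$o_T=\mathcal A_\Theta(z_{T-1},z_T), \tag{5}$$
where $z_{T-1},z_T$ are the last two inputs and $\mathcal A_\Theta$ is an affine map determined by $\Theta$.

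An affine map has no interaction between the last example and the query. To exploit this we need four inputs with the same record. They are provided by a two-sphere Borsuk–Ulam theorem, which is a special case of the index theory of Fadell and Husseini [10]. We include the short proof.

**Lemma 5:** For every continuous $\Theta:\mathbb S^p\times\mathbb S^{2p}\to\mathbb R^p$, there is a point $(\xi,w)$ such that the four values $\Theta(\pm\xi,\pm w)$ coincide.

**Proof:** Split $\Theta$ into four parts according to parity in $\xi$ and in $w$. The three parts that are odd in at least one variable form a section of the bundle
$$\big(\mathcal L_1\oplus\mathcal L_2\oplus(\mathcal L_1\otimes\mathcal L_2)\big)^{\oplus p}$$
over $\mathbb{RP}^p\times\mathbb{RP}^{2p}$, where $\mathcal L_1,\mathcal L_2$ are the tautological line bundles of the two factors. The mod 2 cohomology ring of the base is $\mathbb F_2[a,b]/(a^{p+1},b^{2p+1})$. The top Stiefel–Whitney class of the bundle is
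$$\big(ab(a+b)\big)^p=a^pb^{2p}\ne0.$$
Hence every section has a zero [18]. At such a point only the part that is even in both variables remains. ∎

**Theorem 3:** Suppose that a causal network of size $m$ satisfies Equation 2 at the last position of all admissible inputs of length $T=d+2$ with $x_T=0$. Let $N^2\le d$. Then, for every $N\times N$ matrix $S$ and vector $x$ with $0\preceq S\preceq S+xx^{\top}\preceq I$,
$$\sigma_{16m+1}\big(f(S+xx^{\top})-f(S)\big)\le2\varepsilon.$$

**Proof:** Let $p=8m$ and $\Delta=f(S+xx^{\top})-f(S)$. We may assume $N\ge2p+1$, since otherwise the singular value is zero. Then $N(p+2)\le d$, and we work inside a copy of $\mathbb R^N\otimes\mathbb R^{p+2}$ in $\mathbb R^d$.

Fix a unit vector $\xi_0\in\mathbb R^{p+2}$. Let $\xi$ range over the unit sphere $\mathbb S^p$ of $\xi_0^\perp$. Let $w$ range over the unit sphere $\mathbb S^{2p}$ of the span of the top $2p+1$ right singular vectors of $\Delta$. Choose the first $d$ inputs, independently of $\xi$ and $w$, so that $S_{T-2}=S\otimes I$. With $u=(\xi_0+\xi)/\sqrt2$, take
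$$z_{T-1}=(x\otimes u,\;0),\qquad z_T=(0,\;w\otimes\xi_0).$$
Then $S_T=S\otimes(I-uu^{\top})+(S+xx^{\top})\otimes uu^{\top}$, so the input is admissible. The correct output is
$$y(\xi,w)=f(S)w\otimes\xi_0+\tfrac12\,\Delta w\otimes(\xi_0+\xi).$$

By Lemma 5, choose $(\xi,w)$ so that the four inputs indexed by $(\pm\xi,\pm w)$ have the same record. Equation 5 and the formula for $y$ give
$$\sum_{a,b=\pm1}ab\;o_T(a\xi,bw)=0,\qquad\sum_{a,b=\pm1}ab\;y(a\xi,bw)=2\,\Delta w\otimes\xi.$$
Therefore $2\sigma_{2p+1}(\Delta)\le2|\Delta w|\le4\varepsilon$. ∎

The proof uses nothing about the matrices $M_{T-2}$. The bound would thus survive unlimited preprocessing of all the examples but the last.

### 5.5 Polynomial Filters

**Derivation of the Test Matrices:** Let $Z$ be the $N\times N$ shift matrix, and set
$$J_\pm=\tfrac12\big(Z+Z^{\top}\pm e_1e_1^{\top}\big),\qquad S_\pm=\tfrac12(I+J_\pm).$$
The absolute row sums of $J_\pm$ are at most $1$, so $0\preceq S_\pm\preceq I$. Moreover $S_+=S_-+\frac12e_1e_1^{\top}$.

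**Lemma 6:** If $Q(s)=\sum_{j=0}^Nc_jC_j(2s-1)$, then $Q(S_+)-Q(S_-)$ is the Hankel matrix $(c_{a+b-1})_{a,b=1}^N$.

**Proof:** The entries of $J_+^j-J_-^j$ are sums over walks of length $j$ that use the loop at vertex $1$. For $j\le N$ no such walk could visit a vertex $N+1$. We may therefore compute these entries on the infinite half-line.

There $J_\pm$ is the restriction of the two-sided operator $(Z+Z^{-1})/2$ to sequences that are even, respectively odd, under $a\mapsto1-a$. Since $C_j((Z+Z^{-1})/2)=(Z^j+Z^{-j})/2$, on the half-line we have, for $j\ge1$,
$$C_j(J_\pm)_{ab}=\tfrac12\mathbf 1[\,|a-b|=j\,]\pm\tfrac12\mathbf 1[a+b-1=j].$$
Subtracting and summing over $j$ proves the lemma. ∎

**Theorem 4:** Let $N=3^L$, $d\ge N^2$, and $f(s)=C_N(2s-1)$. A plain bidirectional network with $L+1$ heads computes $f(S_T)r_T$ exactly. Any causal network that computes it within some $\varepsilon<1/2$ has size at least $N/16$, and $N$ plain causal heads suffice.

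**Proof:** Apply Fact 3 $L$ times, and let $\widetilde S$ be the resulting covariance matrix. Then $2\widetilde S-I=C_N(2S_T-I)$, and one more head applies this matrix to the query.

By Lemma 6, $f(S_+)-f(S_-)$ is the anti-diagonal permutation matrix, whose $N$ singular values all equal $1$. Theorem 3 then forces $16m\ge N$. The upper bound is Horner's rule. ∎

### 5.6 The General Case

It remains to prove an approximate converse of Fact 2. The AAK theorem gives an approximation of the right degree, but its error is too large by a logarithmic factor. A second use of Theorem 3 shows that this error oscillates rarely, so that it can be corrected.

**Proof of Theorem 1(b):** Let $N=\lceil\Lambda/\varepsilon\rceil$, $n=16m$, and $H=1+\ln(1/h)=O(\log(\Lambda/\varepsilon))$. If $N\le18nH+1$, the claim follows from Jackson's theorem. We therefore assume $N>18nH+1$.

*A first approximation.* Let $Q=\sum_{j\le N}c_jC_j(2s-1)$ satisfy $\|f-Q\|\le\varepsilon$. By Theorem 3 and Lemma 6, its Hankel matrix satisfies $\sigma_{n+1}(\Gamma)\le4\varepsilon$. Take $\Phi$, $\psi$, and $e$ from the AAK theorem.

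On the unit circle, $(\Phi-\psi)(\rho z)$ is the convolution of $e$ with $\rho z/(1-\rho z)$. For $|\theta|\le\pi$,
$$|1-\rho e^{i\theta}|^2=h^2+4\rho\sin^2(\theta/2)\ge\max(h,|\theta|/\pi)^2.$$
It follows that, for $|z|=1$,
$$|(\Phi-\psi)(\rho z)|\le4\varepsilon\int_0^1\frac{du}{\max(h,u)}=4\varepsilon H.$$

The function $\psi(\rho z)+\psi(\rho/z)$ has degree at most $2n$ and is invariant under $z\mapsto1/z$. It is thus a rational function of $s$ of degree at most $n$, with no pole on $[0,1]$. Hence
$$R(s)=c_0+\tfrac12\operatorname{Re}\big(\psi(\rho z)+\psi(\rho/z)\big)$$
is a real rational function of degree at most $2n$. Since $Q_\rho=c_0+\frac12(\Phi(\rho z)+\Phi(\rho/z))$, Lemma 1 shows that $g=f-R$ satisfies
$$\|g\|\le\|f-f_\rho\|+\|f_\rho-Q_\rho\|+\|Q_\rho-R\|\le6\varepsilon H. \tag{6}$$

*The error has few swings.* Let $N'=\lfloor18nH\rfloor+1\le N$. Suppose that $g$ has $N'$ non-overlapping swings $[\mu_i,\nu_i]$, all rising or all falling. Their endpoints interlace. So there are $S=\operatorname{diag}(\mu)$ and $S'=S+xx^{\top}$ with spectrum $\nu$. The matrix $D=g(S')-g(S)$ satisfies
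$$|\operatorname{Tr}D|=\Big|\sum_i\big(g(\nu_i)-g(\mu_i)\big)\Big|=4\varepsilon N'.$$

By Theorem 3, $f(S')-f(S)$ is within $2\varepsilon$ of a matrix of rank at most $n$. By Fact 2, $R(S')-R(S)$ has rank at most $2n$. Thus at most $3n$ singular values of $D$ exceed $2\varepsilon$, and by Equation 6 none exceeds $12\varepsilon H$. Therefore
$$4\varepsilon N'\le36n\varepsilon H+2\varepsilon N'.$$
This gives $N'\le18nH$, a contradiction. Counting both directions, $g$ has at most $J=36nH\le2N$ non-overlapping swings.

*Correcting the error.* The Taylor coefficients of $\psi$ are $c_j-\hat e(j)$, and have modulus at most $2\|Q\|+4\varepsilon\le5$. Since $\sum_jj\rho^j\le h^{-2}$ and $\Lambda/2\le h^{-2}$, the function $g$ is $6h^{-2}$-Lipschitz in $\theta$. For $\theta,\theta'\in[0,\pi]$ we have $|\theta-\theta'|\le\pi|s-s'|^{1/2}$. Hence $g$ varies by at most $\varepsilon$ on intervals of length $\gamma=(\varepsilon h^2/20)^2$. Lemma 2(ii) now gives
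$$\deg(f,9\varepsilon)\le2n+O\big(nH\log(1/\gamma)\log(2N+2)\big)=O\big(m\log^3(\Lambda/\varepsilon)\big).\qquad∎$$

## 6 Conclusion

Each head of a causal network absorbs a new example through a rank-one write. The filters that respond to one example with low rank are, approximately, the rational functions of low degree. We have shown that this is the only obstruction, up to logarithmic factors. Plain networks can store a resolvent at any distance from the spectrum at polylogarithmic cost, and no choice of gates, delta-rule updates, positional encodings, or width does substantially better than adding resolvents together.

The consequences are summarized in Table 1. The mask is nearly free for the usual shrinkage and projection filters, and it can be exponentially costly for oscillating ones.

| Filter | Order of the polynomial degree | Causal size |
|---|---|---|
| Ridge, $\lambda/(\lambda+s)$ | $\lambda^{-1/2}$ | $O(\log^2(d/\lambda))$ |
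| Early stopping, $e^{-s/\lambda}$ | $\lambda^{-1/2}$ | $O(\log^3(d/\lambda))$ |
| Projection at threshold $1/2$ with gap $\gamma$ | $1/\gamma$ | $O(\log^4(d/\gamma))$ |
| Monotone and $\Lambda$-Lipschitz | up to $\Lambda$ | $O(\log^4(2d\Lambda))$ |
| $C_N(2s-1)$, with $N=3^L$ and $d\ge N^2$ | $N$ | $\Theta(N)$, against $L+1$ bidirectional heads |

*Table 1: Cost of spectral filters at a small fixed accuracy. The middle column is the number of heads used by polynomial methods.*

The results have definite limits. They concern what a network can represent in exact arithmetic, and not what training finds. The lower bound is for vector outputs, charges one unit for every feedforward neuron, and does not cover softmax attention. Removing these restrictions, and closing the logarithmic gap in Theorem 1, remain open.

## Appendix: Proof of Lemma 4

Let $R$ have degree $n$ and satisfy $\|f-R\|\le\varepsilon$, so that $\|R\|\le2$. As a function of $z$, it is invariant under $z\mapsto1/z$ and has no pole on the unit circle. It therefore has at most $n$ poles outside the circle, counted with multiplicity and including infinity. Splitting its Laurent series gives
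$$R=c+\psi(z)+\psi(1/z),$$
where $\psi$ has degree at most $n$, vanishes at $0$, and has no pole in $|z|\le1$. Then $R_\rho=c+\psi(\rho z)+\psi(\rho/z)$, and $\|f-R_\rho\|\le2\varepsilon$ by Lemma 1.

The Taylor coefficients of $\psi$ are bounded by $2$, so $|\psi(\rho z)|\le2/h$ for $|z|\le1$. We can write
$$\psi(\rho z)=\frac{U(z)}{\prod_{i=1}^n(1-a_i^0z)},\qquad\deg U\le n,\quad|a_i^0|\le\rho,$$
where some $a_i^0$ may be zero. On the unit circle, $|U|\le2^{n+1}/h$.

Let $\eta=\varepsilon h^2/(16n)$. For $i=1,\dots,n$ in turn, choose $a_i$ among the $n+1$ points $a_i^0+j\eta/n$, $0\le j\le n$, at distance at least $\eta/(2n)$ from $0,a_1,\dots,a_{i-1}$. This is possible because each of these at most $n$ points excludes at most one candidate. Note that $|a_i|\le1-h/2$. Set
$$\widetilde\psi(z)=\frac{U(z)}{\prod_{i=1}^n(1-a_iz)}.$$

On the unit circle each ratio $(1-a_i^0z)/(1-a_iz)$ is within $2\eta/h$ of $1$. Hence
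$$|\widetilde\psi(z)-\psi(\rho z)|\le\frac2h\big(e^{2n\eta/h}-1\big)\le\frac\varepsilon2.$$
Thus $\widetilde R=c+\widetilde\psi(z)+\widetilde\psi(1/z)$ is within $3\varepsilon$ of $f$.

The $a_i$ are distinct and nonzero, so
$$\widetilde\psi(z)=B_0+\sum_{i=1}^n\frac{B_i}{1-a_iz},\qquad B_i=\frac{a_i^nU(1/a_i)}{a_i\prod_{j\ne i}(a_i-a_j)}.$$
The maximum principle, applied to the polynomial $a^nU(1/a)$, gives $|B_i|\le(2^{n+1}/h)(2n/\eta)^n$ for $i\ge1$.

Finally, let $\zeta_i=(1+a_i)^2/(4a_i)$. Then
$$(1-a_iz)(1-a_i/z)=4a_i(\zeta_i-s),\qquad\frac1{1-a_iz}+\frac1{1-a_i/z}=1+\frac{1-a_i^2}{4a_i(\zeta_i-s)}.$$
The first identity shows that $|\zeta_i-s|\ge h^2/16$ for all $s\in[0,1]$. The second puts $\widetilde R$ in the required form, with $w_i=B_i(1-a_i^2)/(4a_i)$. We may take $W=(2^{n+1}/h)(2n/\eta)^{n+1}$. Since $n\le\lceil\Lambda/\varepsilon\rceil$, we have $\log W=O(n\ell)$. ∎
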